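# Witness Volumes and the Covering Theorem for Glivenko–Cantelli Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of Mendelson's dimension-free bound on the $L_p$ packing numbers of a function class in terms of its fat-shattering dimension. The proof measures the set of witnesses to shattering and examines one extremal subclass. It needs no random extraction of coordinates, discretization, separating tree, or $L_\infty$ estimate. It keeps the original scale $\varepsilon/8$ for every $1\le p<\infty$ and gives one logarithm in place of two. An application of Fubini's theorem then replaces the remaining logarithm by a sum over dyadic scales. This yields the phase transition for Rademacher averages and for sample complexity.**

***Index Terms*—Covering numbers, fat-shattering dimension, Rademacher averages, uniform Glivenko–Cantelli (GC) classes.**

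## I. Introduction

A class that contains many well-separated functions must shatter a large set. The covering theorem of Mendelson [8, Theorem 3.2] makes this quantitative, independently of the size of the domain. It states that if $F$ maps $\Omega$ into $[-1,1]$, $\mu_n$ is an empirical measure, and $1\le p<\infty$, then the packing numbers of $F$ satisfy

$$\log D(\varepsilon,F,L_p(\mu_n))\le c_p\,\mathrm{fat}_{\varepsilon/8}(F)\,\log^2\left(\frac{2\,\mathrm{fat}_{\varepsilon/8}(F)}{\varepsilon}\right).\tag{1.1}$$

This is the central result of [8]. The estimates there on Rademacher averages, convex hulls, and sample complexity are derived from it. Our aim is a simple proof of the following stronger statement.

*Theorem 1.1:* Let $F$ be a class of functions into $[-1,1]$, let $1\le p<\infty$, and put $c_p=2\lceil p\rceil 8^{\lceil p\rceil}$. For every probability measure $\mu$ and every $\varepsilon>0$,

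$$\log D(\varepsilon,F,L_p(\mu))\le c_p\,\mathrm{fat}_{\varepsilon/8}(F)\,\log\left(1+\frac{16}{\varepsilon}\right).$$

The proof in [8] extracts a random set of coordinates, applies the $L_\infty$ theorem of Alon, Ben-David, Cesa-Bianchi, and Haussler [2] on that set, and solves the resulting implicit inequality. The combinatorial work is contained in [2].

The bound with a single logarithm, at a scale $c\varepsilon$ with $c$ depending on $p$, is due to Mendelson and Vershynin [9]. Their proof is the simplest self-contained one we know. It uses a small deviation lemma to build a separating tree, and compares the leaves of the tree with the shattered pairs (set, witness) of a discretized class. It then removes the dimension by random extraction, using Bernstein's inequality, and again ends with an implicit inequality. Rudelson and Vershynin [11] removed the last logarithm under a regularity assumption, by extending this method to Lorentz spaces and iterating.

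A more recent route passes through partial concept classes. Aiyer *et al.* [1] derive an $L_\infty$ estimate from a disambiguation theorem for such classes. It depends on $n$, so an extraction step is still needed. Alon, Hanneke, Moran, and Waknine [3] obtain a dimension-free $L_2$ estimate from sample compression, fractional covers, and $\varepsilon$-nets. Their bound has a cubed logarithm. Both papers reach the optimal scale, which we do not attempt.

Our proof consists of one lemma. We replace the number of shattered pairs by their *measure* $Z$, weighting points by $\mu$ and witnesses by Lebesgue measure. The upper bound on $Z$ is then immediate and dimension-free, so nothing has to be extracted or discretized. For the lower bound we take the subclass $B$ that minimizes $Z(B)/|B|^\alpha$, and show that it is too concentrated around its median to be separated.

Several ideas are borrowed. Bounding a class by the number of sets it shatters goes back to Pajor [10], and counting witnesses as well goes back to [2]. Comparing that count with a fractional power of the cardinality, through tails beyond a median, comes from [9] and [11]. The use of a weighted count with an extremal choice was suggested by the work of Hanneke and Shaeiri [6] on binary classes, which includes a proof of Haussler's packing bound up to a constant in the exponent. What we add is the continuous measure on witnesses, with $p$ levels at each point, and the comparison of a random function with the interval of levels that extend a random shattered sequence.

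Section II fixes the notation, and Section III-A contains the whole proof of Theorem 1.1. The rest of the paper recovers the phase transition of [8]. In Section III-B we sharpen the upper bound on $Z$ and obtain

$$\log D(\varepsilon,F,L_p(\mu))\le 3c_p\sum_{j\ge0}\mathrm{fat}_{2^j\varepsilon/8}(F).\tag{1.2}$$

We have not seen this form in the literature, although the consequences we draw from it are known from [11]. Sections IV and V apply it to averages and to sample complexity by standard arguments.

## II. Preliminaries

Classes are nonempty and consist of measurable real functions on $\Omega$. Logarithms are natural unless a base is shown, and $a_+=\max\{a,0\}$. A constant $C$ with subscripts depends only on those subscripts.

A set is *$\varepsilon$-separated* if its distinct elements are at distance greater than $\varepsilon$. The packing number $D(\varepsilon,F,L_p(\mu))$ is the supremum of the cardinalities of the $\varepsilon$-separated subsets of $F$. The closed $\varepsilon$-balls around a maximal separated subset cover $F$, so packing estimates are also covering estimates.

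*Definition 2.1:* Let $\sigma\subset\Omega$ be finite and $\gamma>0$. A vector $s\in\mathbb R^\sigma$ is a *$\gamma$-witness* for $F$ on $\sigma$ if for every $I\subset\sigma$ some $f\in F$ satisfies $f\ge s+\gamma$ on $I$ and $f\le s-\gamma$ on $\sigma\setminus I$. The dimension $\mathrm{fat}_\gamma(F)$ is the supremum of $|\sigma|$ over the sets that have a $\gamma$-witness.

For a finite class $A$, let $V_\gamma(A,\sigma)$ be the Lebesgue measure of the set of $\gamma$-witnesses on $\sigma$, with $V_\gamma(A,\emptyset)=1$.

## III. The Covering Theorem

### A. Proof of Theorem 1.1

Fix a probability measure $\mu$ and a positive integer $p$.

*Definition 3.1:* A *test* is a pair $(x,t)\in\Omega\times\mathbb R^p$. A function $g$ is *above* the test if $g(x)\ge t_j+1$ for all $j$, and *below* it if $g(x)\le t_j-1$ for all $j$.

Let $B$ be a finite set of bounded functions and let $w$ be a sequence of $k\ge0$ tests. Each of the $2^k$ ways to prescribe "above" or "below" for every test defines a *cell*, consisting of the members of $B$ that obey the prescription. We say that $B$ *shatters* $w$ if no cell is empty.

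Give the sequences of length $k$ the measure $(\mu\times\mathrm{Lebesgue})^k$, so that the empty sequence has mass $1$. Let $Z(B)$ be the total measure of the sequences, of all lengths, that $B$ shatters.

Thus $Z(\emptyset)=0$, $Z(B)=1$ for a singleton, and $Z(B)\ge1$ for every nonempty $B$.

Suppose $B$ shatters a sequence. Its points are distinct, since two tests at the same point cannot admit both (above, below) and (below, above). Moreover, for each $j\le p$, the $j$th levels of its tests form a $1$-witness on these points. Therefore, for nonempty $B$,

$$Z(B)\le\sum_{k=0}^{\mathrm{fat}_1(B)}\ \sup_{|\sigma|=k}V_1(B,\sigma)^p<\infty.\tag{3.1}$$

*Lemma 3.2:* Let $A$ be a finite class of bounded functions which is $8$-separated in $L_p(\mu)$. Then $|A|^\alpha\le Z(A)$, where $\alpha=8^{-p}/2$.

*Proof:* Choose a nonempty $B\subset A$ that minimizes $Z(B)/|B|^\alpha$. If $B$ is a singleton, the minimum is $1$ and we are done. Suppose that $|B|\ge2$.

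Select independently a point $x$ according to $\mu$, a function $f$ uniformly from $B$, and a sequence $w$ shattered by $B$, according to the measure of Definition 3.1 divided by $Z(B)$. Write $\|\cdot\|$ for the $L_p$ norm on this probability space. With $C$ ranging over the cells of $w$, set

$$u=\min_C\max_{g\in C}g(x),\qquad v=\max_C\min_{g\in C}g(x).$$

Appending $(x,t)$ to $w$ gives a shattered sequence exactly when $v+1\le t_j\le u-1$ for all $j$. Every nonempty shattered sequence arises in this way exactly once. Hence $Z(B)\,\mathbb E(u-v-2)_+^p=Z(B)-1$, and so

$$\|(u-v)_+\|<3.\tag{3.2}$$

Next we compare $u$ and $v$ with $X=f(x)$. Fix $x$, and let $m=m(x)$ be the smallest median of $X$. For $s\ge m$ put

$$B'=\{g\in B: g(x)>s\},\qquad q=\frac{|B'|}{|B|}=\Pr\{X>s\}\le\frac12.$$

Observe that $u>s$ exactly when $B'$ shatters $w$, and $v\le s$ exactly when $B\setminus B'$ shatters $w$. The minimality of $B$ therefore gives

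$$\begin{aligned}\Pr\{u>s\}&=\frac{Z(B')}{Z(B)}\ge q^\alpha\ge q,\\ \Pr\{v>s\}&=1-\frac{Z(B\setminus B')}{Z(B)}\le1-(1-q)^\alpha\le-\alpha\log(1-q)\le 8^{-p}q.\end{aligned}$$

Integrating against $p(s-m)^{p-1}ds$ over $s\ge m$, and then over $x$, we get

$$\|(u-m)_+\|\ge\|(X-m)_+\|,\qquad\|(v-m)_+\|\le\tfrac18\|X-m\|.$$

The same argument below the median gives

$$\|(m-v)_+\|\ge\|(m-X)_+\|,\qquad\|(m-u)_+\|\le\tfrac18\|X-m\|.$$

By these four inequalities, the fact that $a^p+b^p\le(a+b)^p$ for $a,b\ge0$, and (3.2),

$$\begin{aligned}\|X-m\|&\le\|(u-m)_++(m-v)_+\|\\&\le\|(u-v)_++(m-u)_++(v-m)_+\|\\&<3+\tfrac14\|X-m\|.\end{aligned}$$

The second line uses $a_+=a+(-a)_+$ for $a=u-m$ and for $a=m-v$. Thus $\|X-m\|<4$.

However, $\|g-m\|_{L_p(\mu)}+\|h-m\|_{L_p(\mu)}>8$ for all distinct $g,h\in B$. Averaging over these pairs and applying Jensen's inequality gives $\|X-m\|>4$, a contradiction. □

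*Proof of Theorem 1.1:* Since $L_p(\mu)$ norms increase with $p$, we may assume that $p$ is an integer. We may also assume that $d=\mathrm{fat}_{\varepsilon/8}(F)$ is finite. Multiply a finite $\varepsilon$-separated subset of $F$ by $8/\varepsilon$. The resulting class $A$ is $8$-separated, $\mathrm{fat}_1(A)\le d$, and every coordinate of a witness lies in $[-8/\varepsilon,8/\varepsilon]$. By Lemma 3.2 and (3.1),

$$|A|^\alpha\le Z(A)\le\sum_{k=0}^d\left(\frac{16}{\varepsilon}\right)^{pk}\le\left(1+\frac{16}{\varepsilon}\right)^{pd}.$$

Taking logarithms completes the proof. □

*Remark 3.3:* To deduce (1.1), note that if $d\ge\max\{1,\varepsilon\}$, then $1+16/\varepsilon\le(2d/\varepsilon)^5$, and hence

$$\log(1+16/\varepsilon)\le8\log^2(2d/\varepsilon).$$

If $d=0$ or $\varepsilon\ge2$, the packing number is $1$. In the remaining case, $d=1$ and $1<\varepsilon<2$, the logarithm in (1.1) must be read as bounded below by a positive constant. Otherwise the two constant functions $\pm1$ violate (1.1) as $\varepsilon\to2$. With that reading, Theorem 1.1 covers this case too. We read the other logarithmic factors in [8] in the same way.

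### B. Removing the Logarithm

The logarithm in Theorem 1.1 comes only from enclosing the witnesses in a cube. The next lemma gives a better estimate. For related comparisons between volume and coordinate projections, see [12].

*Lemma 3.4:* Let $A$ be a finite class of bounded functions and set $\Sigma(\gamma)=\sum_{j\ge0}\mathrm{fat}_{2^j\gamma}(A)$. For every finite $\sigma\subset\Omega$ and every $\gamma>0$,

$$V_\gamma(A,\sigma)\le\gamma^{|\sigma|}\,4^{\Sigma(\gamma)}.$$

*Proof:* For disjoint $\sigma$ and $\tau$, let $W(\sigma,\tau)$ be the volume of the set of witnesses on $\sigma\cup\tau$ when the margin is $\gamma$ on $\sigma$ and $2\gamma$ on $\tau$.

Take $x\in\sigma$ and fix the levels at all other points. No level at $x$ is admissible unless the fixed levels form a witness on those points. If they do, the admissible levels form the possibly empty interval $[v+\gamma,u-\gamma]$, where $u$ and $v$ are defined from the cells of that witness as before. Doubling the margin at $x$ shortens this interval by at most $2\gamma$. By Fubini's theorem,

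$$W(\sigma,\tau)\le W(\sigma\setminus\{x\},\tau\cup\{x\})+2\gamma\,W(\sigma\setminus\{x\},\tau).$$

Applying this to each point in turn gives

$$V_\gamma(A,\sigma)\le\sum_{\tau\subset\sigma}(2\gamma)^{|\sigma|-|\tau|}\,V_{2\gamma}(A,\tau).\tag{3.3}$$

The lemma holds for all large $\gamma$, because then only the empty set has a witness. If it holds for $2\gamma$, then (3.3) gives $V_\gamma(A,\sigma)\le\gamma^{|\sigma|}4^{|\sigma|+\Sigma(2\gamma)}$. Since $V_\gamma(A,\sigma)=0$ unless $|\sigma|\le\mathrm{fat}_\gamma(A)$, it holds for $\gamma$ as well. □

*Theorem 3.5:* Inequality (1.2) holds for every class $F$ of bounded functions, every probability measure $\mu$, every $1\le p<\infty$, and every $\varepsilon>0$.

*Proof:* Take $p$ and $A$ as in the proof of Theorem 1.1. By Lemma 3.2, (3.1), and Lemma 3.4,

$$|A|^\alpha\le(1+\mathrm{fat}_1(A))\,4^{p\Sigma(1)}\le8^{p\Sigma(1)}.$$

Finally, $\Sigma(1)\le\sum_{j\ge0}\mathrm{fat}_{2^j\varepsilon/8}(F)$ and $\log8<3$. □

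Summing a geometric series gives the following estimate, which is also a consequence of [11].

*Corollary 3.6:* Let $F$ be a class of bounded functions and let $r>0$. If $\mathrm{fat}_\varepsilon(F)\le\kappa\varepsilon^{-r}$ for all $\varepsilon>0$, then for every $\mu$ and every $\varepsilon>0$,

$$\log D(\varepsilon,F,L_p(\mu))\le C_{p,r}\,\kappa\,\varepsilon^{-r}.$$

## IV. Gaussian and Rademacher Averages

Let $\mu_n$ be the empirical measure on $\omega_1,\dots,\omega_n$, and put $X_f=n^{-1/2}\sum_{i=1}^n\xi_if(\omega_i)$. As in [8], we denote $\mathbb E\sup_{f\in F}|X_f|$ by $\ell(F/\mu_n)$ when the $\xi_i$ are independent standard Gaussian variables, and by $R(F/\mu_n)$ when they are independent uniform signs.

*Theorem 4.1:* Let $F$ map into $[-1,1]$. Suppose that $\mathrm{fat}_\varepsilon(F)\le\kappa\varepsilon^{-r}$ for all $\varepsilon>0$, where $\kappa\ge1$ and $r>0$. Then, for every $\mu_n$, both $\ell(F/\mu_n)$ and $R(F/\mu_n)$ are at most $C_r\sqrt\kappa\,\varphi_r(n)$, where

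$$\varphi_r(n)=\begin{cases}1,&\text{if }0<r<2\\ \log(2n),&\text{if }r=2\\ n^{\frac12-\frac1r},&\text{if }r>2.\end{cases}$$

*Proof:* We use Dudley's chaining argument [4]. For either choice of the $\xi_i$,

$$\mathbb Ee^{\lambda X_h}\le\exp\left(\lambda^2\|h\|_{L_2(\mu_n)}^2/2\right).$$

Hence the expected maximum of $|X_h|$ over $N$ functions of norm at most $a$ is at most $a\sqrt{2\log(2N)}$.

Let $A_0=\{0\}$. For $j\ge1$, let $A_j$ be a largest $2^{-j}$-separated subset of $F$ in $L_2(\mu_n)$. For each $f\in F$ choose $\pi_jf\in A_j$ within distance $2^{-j}$ of $f$. There are at most $|A_j|^2$ differences $\pi_jf-\pi_{j-1}f$, each of norm at most $3\cdot2^{-j}$. By the Cauchy–Schwarz inequality, $\mathbb E\sup_f|X_{f-\pi_Jf}|\le2^{-J}\sqrt n$. Corollary 3.6 now gives

$$\begin{aligned}\mathbb E\sup_{f\in F}|X_f|&\le2^{-J}\sqrt n+\sum_{j=1}^J3\cdot2^{-j}\sqrt{2\log(2|A_j|^2)}\\&\le2^{-J}\sqrt n+C_r\sqrt\kappa\sum_{j=1}^J2^{j(r/2-1)}.\end{aligned}$$

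Choose $J=\lceil(\log_2n)/\max\{2,r\}\rceil$. □

*Remark 4.2:* Theorem 4.1 contains [8, Theorem 3.8], and saves a logarithm at $r=2$. For $r>2$, the refinement of Section III-B matters. Chaining with (1.1) produces the sum $\sum_{j\le J}j2^{j(r/2-1)}$, which exceeds the stated rate by a factor of order $\log n$.

*Remark 4.3:* As observed in [8], if $n$ points have an $\varepsilon$-witness, then choosing the function that matches the signs shows that $R(F/\mu_n)\ge\varepsilon\sqrt n$ on those points. So the rate for $r>2$ is attained whenever $\mathrm{fat}_\varepsilon(F)$ is of order $\varepsilon^{-r}$ for small $\varepsilon$. Also, $F$ and its symmetric convex hull have the same averages. For $r\ne2$, Theorem 4.1 therefore gives $\mathrm{fat}_\varepsilon(\mathrm{absconv}(F))=O(\varepsilon^{-\max\{2,r\}})$.

## V. Complexity Estimates

In this section $\mu_n$ is the empirical measure of $n$ independent samples from $\mu$, and we make the usual measurability assumptions on suprema. For a class $H$ of functions into $[0,1]$, put $\Delta_n(H)=\sup_{h\in H}|\mathbb E_{\mu_n}h-\mathbb E_\mu h|$. We use two classical facts, the symmetrization inequality [5] and the bounded differences inequality [7]: for every $t>0$,

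$$\mathbb E\Delta_n(H)\le\frac{2}{\sqrt n}\,\mathbb E R(H/\mu_n),\qquad\Pr\{\Delta_n(H)\ge\mathbb E\Delta_n(H)+t\}\le e^{-2nt^2}.\tag{5.1}$$

The next result contains [8, Corollaries 5.4 and 5.6].

*Theorem 5.1:* Let $F$ be as in Theorem 4.1, let $1\le q<\infty$, and let $g$ be a function with $|g|\le M$. For every $\mu$ and all $0<\varepsilon,\delta<1$,

$$\Pr\left\{\sup_{f\in F}\Big|\mathbb E_{\mu_n}|f-g|^q-\mathbb E_\mu|f-g|^q\Big|\ge\varepsilon\right\}\le\delta$$

whenever $n\ge C_{r,q,M,\kappa}\left(\psi_r(\varepsilon)+\varepsilon^{-2}\log(1/\delta)\right)$, where

$$\psi_r(\varepsilon)=\begin{cases}\varepsilon^{-2},&\text{if }0<r<2\\ \varepsilon^{-2}\log^2(2/\varepsilon),&\text{if }r=2\\ \varepsilon^{-r},&\text{if }r>2.\end{cases}$$

*Proof:* Put $K=q(1+M)^q$ and $H=\{|f-g|^q/K:f\in F\}$. The class $H$ maps into $[0,1]$. The map $f\mapsto|f-g|^q/K$ does not increase pointwise distances, so the packing numbers of $H$ are at most those of $F$. The proof of Theorem 4.1 thus applies to $H$, and (5.1) gives

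$$\mathbb E\Delta_n(H)\le C_r\sqrt{\kappa/n}\;\varphi_r(n).$$

This is at most $\varepsilon/(2K)$ once $n\ge C_{r,q,M,\kappa}\psi_r(\varepsilon)$. Now apply the second inequality in (5.1) with $t=\varepsilon/(2K)$. □

## VI. Conclusion

The covering theorem follows from the single inequality $|A|^\alpha\le Z(A)$. Enclosing the witnesses in a cube gives the estimates of [8] and [9]. Bounding their volume one scale at a time gives (1.2), and with it the phase transition at exponent $2$.

The argument has two quantitative limitations. Our value of $c_p$, which is unspecified in [8], is exponential in $p$. The scale $\varepsilon/8$ matches [8] but is not the optimal one reached in [1] and [3].

## References

[1] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine, "Scale-sensitive shattering: Learnability and evaluability at optimal scale," arXiv:2605.13684, 2026.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. Assoc. Comput. Mach.*, vol. 44, no. 4, pp. 615–631, 1997.

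[3] N. Alon, S. Hanneke, S. Moran, and T. Waknine, "Uniform convergence at optimal rate and scale," arXiv:2610.24336, 2026.

[4] R. M. Dudley, "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes," *J. Functional Anal.*, vol. 1, pp. 290–330, 1967.

[5] E. Giné and J. Zinn, "Some limit theorems for empirical processes," *Ann. Probab.*, vol. 12, no. 4, pp. 929–989, 1984.

[6] S. Hanneke and A. Shaeiri, "Shattering, stars, and thresholds," arXiv:2612.37345, 2026.

[7] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge, U.K.: Cambridge Univ. Press, 1989, pp. 148–188.

[8] S. Mendelson, "Rademacher averages and phase transitions in Glivenko–Cantelli classes," *IEEE Trans. Inform. Theory*, vol. 48, no. 1, pp. 251–263, 2002.

[9] S. Mendelson and R. Vershynin, "Entropy and the combinatorial dimension," *Invent. Math.*, vol. 152, pp. 37–55, 2003.

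[10] A. Pajor, *Sous-Espaces $\ell_1^n$ des Espaces de Banach*. Paris, France: Hermann, 1985.

[11] M. Rudelson and R. Vershynin, "Combinatorics of random processes and sections of convex bodies," *Ann. of Math.*, vol. 164, pp. 603–648, 2006.

[12] R. Vershynin, "Integer cells in convex sets," *Adv. Math.*, vol. 197, pp. 248–273, 2005.
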